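\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\wt}{\widetilde{\mathbf{w}}}
\newcommand{\et}{\widetilde{e}}
\newcommand{\gb}{\overline{\gamma}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
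\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Robustness of the Data-Selective Volterra NLMS Algorithm under Persistent Noise:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known robustness bounds for the data-selective Volterra normalized least-mean-square (DS-VNLMS) algorithm compare the coefficient error with the accumulated noise energy, so they grow with time when the noise persists. In this paper, we determine exactly when this growth can be removed. First, we extend the local robustness inequality to the difference of any two runs. Then, for a nonlinear filter with memory and i.i.d.\ noise, we prove that the mean-square coefficient error stays bounded for every input if and only if the noise either never exceeds the threshold or is symmetric with finite variance. No excitation, boundedness, or stationarity of the input is assumed. For Gaussian noise of variance $\sigma_n^2$, the mean-square error never exceeds its initial value by more than $L\sigma_n^2/(2\delta)$, where $L$ is the number of coefficients and $\delta$ is the regularization. No smaller constant is valid for all thresholds. On the other hand, a bounded zero-mean white noise can make the coefficients diverge almost surely.
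\end{abstract}

\section{Introduction}\label{sec:intro}

Adaptive Volterra filters are a standard tool for identifying nonlinear systems online~\cite{Mathews}, but their many coefficients make each update expensive. The data-selective Volterra normalized least-mean-square (DS-VNLMS) algorithm~\cite{Silva} lowers this cost by applying the set-membership NLMS rule~\cite{Gollamudi}, which updates only when the error exceeds a threshold $\gb$.

Sharafi and Maarefparvar~\cite{Sharafi} proved a local energy inequality for this algorithm and deduced its $l_2$-stability for every $\gb$. Their analysis follows that of Yazdanpanah, Lima, and Diniz~\cite{Yazdanpanah} for linear filters (see also~\cite{Shabaani}), and goes back to the energy bounds of~\cite{Hassibi,SayedRupp}. These results bound the squared coefficient error by a weighted noise energy. Under white Gaussian noise, that bound increases linearly with time, so it does not decide whether the coefficients drift. The question matters because drift is a known failure of LMS-type filters with poorly exciting inputs~\cite{Sethares,Nascimento}.

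The time-uniform results that we know for nonlinear updates or related recursions need further assumptions. The classical dead-zone argument requires the noise to stay below the threshold~\cite{Goodwin,Gollamudi}. Moment bounds for the coefficients of LMS-type filters, including the recent ones of Jin, Zheng, and Guo~\cite{Jin}, typically assume an excitation condition. The bounds of stochastic contraction theory~\cite{Pham,Liu} grow with time when the contraction rate is zero, and a rank-one update contracts at most one direction. The boundedness theorems of Meshulam~\cite{Meshulam} and of Bauschke and Tung~\cite{Bauschke} concern relaxed projections onto a finite family of sets, whereas general inputs and noises generate infinitely many.

In this work, we allow every input sequence. We first prove an incremental energy relation that contains the main theorem of~\cite{Sharafi} as a special case. Our main result, Theorem~\ref{thm:main}, then identifies all the i.i.d.\ noises for which the mean-square coefficient error remains bounded. Symmetry is a familiar sufficient condition for an odd error nonlinearity to have zero mean (see, e.g.,~\cite{Kim}). Here, together with finite variance, it gives stability without excitation. It is also necessary as soon as the noise can exceed the threshold. To our knowledge, both directions are new, as is the sharp bound for Gaussian noise.

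Section~\ref{sec:volterra} fixes the Volterra model, and Section~\ref{sec:criterion} states the robustness criterion. Section~\ref{sec:robustness} contains the local and global results and the proof of the characterization. Section~\ref{sec:examples} gives exact examples of sharpness and of divergence, and Section~\ref{sec:conclusions} concludes.

{\it Notation:} Boldface is used for vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the positive semidefinite order. For a random vector or scalar, $\rms{\vb}=(\E\|\vb\|^2)^{1/2}$. A random variable $n$ is symmetric if $n$ and $-n$ have the same law.

\section{A short review of the Volterra model}\label{sec:volterra}

Let $\{x(k)\}$ be a real input with $x(k)=0$ for $k<0$. For a filter of order $P$ and memory $N$, the regressor $\x(k)\in\R^L$ lists the monomials of degrees $1,\ldots,P$ in $x(k),\ldots,x(k-N)$, starting with $x(k)$. Thus $L=\binom{N+P+1}{P}-1$. The desired signal is
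\begin{align}
d(k)=\w_*^T\x(k)+n(k),
\end{align}
where $\w_*$ holds the unknown kernels and $n(k)$ is the noise. Given the estimate $\w(k)$, we write
\begin{align}
\wt(k)=\w_*-\w(k),\qquad \et(k)=\x^T(k)\wt(k),\qquad e(k)=\et(k)+n(k)
\end{align}
for the coefficient error, the noiseless error, and the observed error.

The input and $\wt(0)$ are deterministic. Our upper bounds extend by conditioning to random inputs that are independent of the noise. When the noise is i.i.d., $n$ denotes a generic sample and $\sigma_n^2$ its variance.

\section{Robustness criterion}\label{sec:criterion}

An $l_2$-stability bound charges the algorithm for every noise sample that it has used. For persistent noise, we ask instead for a total charge that does not depend on time. Given the law of the noise, we call the algorithm \emph{uniformly robust} if there is $D<\infty$ such that
\begin{align}
\E\|\wt(K)\|^2\le\|\wt(0)\|^2+D \label{eq:criterion}
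\end{align}
for every input, every $\wt(0)$, and every $K$. The constant $D$ may depend on the noise law and on the parameters of the filter. The coefficient of $\|\wt(0)\|^2$ cannot be reduced, since the zero input leaves the error unchanged.

\section{Robustness of the DS-VNLMS algorithm}\label{sec:robustness}

We begin with the recursion and its local and global properties, which hold for arbitrary noise sequences. We then state the main theorem and prove it in the subsections.

Fix $\gb>0$ and $\delta>0$, and set $\alpha(k)=\|\x(k)\|^2+\delta$. The DS-VNLMS update is
\begin{align}
\w(k+1)=\w(k)+\frac{\mu(k)}{\alpha(k)}e(k)\x(k),
\end{align}
where $\mu(k)=1-\gb/|e(k)|$ if $|e(k)|>\gb$, and $\mu(k)=0$ otherwise. Let $\clip(e)$ be the point of $[-\gb,\gb]$ nearest to $e$, and let $\psi(e)=e-\clip(e)$. The function $\psi$ is odd, nondecreasing, and $1$-Lipschitz, and $\mu(k)e(k)=\psi(e(k))$. Hence
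\begin{align}
\wt(k+1)=F_k(\wt(k),n(k)),\qquad F_k(\vb,n)=\vb-\frac{\x(k)}{\alpha(k)}\psi\big(\x^T(k)\vb+n\big). \label{eq:rec}
\end{align}
We also define
\begin{align}
\alpha_{\min}=\delta+\inf_{k\ge0}\|\x(k)\|^2,\qquad \beta=2\delta+\inf_{k\ge0}\|\x(k)\|^2 .
\end{align}

Consider two runs of~\eqref{eq:rec} with the same input, but with arbitrary initial errors and noises. A prime marks the second run, and $\Delta$ denotes the first run minus the second. Put
\begin{align}
\lambda(k)=\frac{\psi(e(k))-\psi(e'(k))}{e(k)-e'(k)}\in[0,1],
\end{align}
with $\lambda(k)=0$ if $e(k)=e'(k)$.

\begin{thm}[Incremental local robustness]\label{thm:local}
At every iteration, omitting the index $k$,
\begin{align}
\|\Delta\wt(k+1)\|^2+\frac{\lambda}{\alpha}(\Delta\et)^2+\frac{\lambda}{\alpha}\Big(1-\frac{\lambda\|\x\|^2}{\alpha}\Big)(\Delta e)^2
=\|\Delta\wt\|^2+\frac{\lambda}{\alpha}(\Delta n)^2, \label{eq:identity}
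\end{align}
and
\begin{align}
\|\Delta\wt(k+1)\|^2\le\|\Delta\wt\|^2+\frac{(\Delta n)^2}{\|\x\|^2+2\delta}. \label{eq:local}
\end{align}
\end{thm}

\begin{proof}
Let $z=\lambda\Delta e/\alpha$. By~\eqref{eq:rec}, $\Delta\wt(k+1)=\Delta\wt-z\x$, so
\begin{align}
\|\Delta\wt(k+1)\|^2-\|\Delta\wt\|^2=-2z\Delta\et+\|\x\|^2z^2. \label{eq:expand}
\end{align}
Substituting $2\Delta e\,\Delta\et=(\Delta e)^2+(\Delta\et)^2-(\Delta n)^2$ gives~\eqref{eq:identity}. Next, $\lambda\ge\lambda^2$ implies $z\Delta e\ge\alpha z^2$. Since $\Delta\et=\Delta e-\Delta n$, the right-hand side of~\eqref{eq:expand} is at most $2z\Delta n-(\|\x\|^2+2\delta)z^2$. Maximizing over $z$ gives~\eqref{eq:local}.
\end{proof}

If the second run is $\wt'\equiv\mathbf{0}$, $n'\equiv0$, then $\lambda(k)=\mu(k)$. The third term of~\eqref{eq:identity} is then positive at each update, and dropping it gives Theorem~1 of~\cite{Sharafi}. The resulting bound on the coefficient error is
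\begin{align}
\|\wt(K)\|^2\le\|\wt(0)\|^2+\sum_{k<K}\frac{\mu(k)}{\alpha(k)}n^2(k). \label{eq:old}
\end{align}
We have $\mu(k)\ge1/2$ whenever $|n(k)|>2\gb$ and $n(k)\et(k)\ge0$. Therefore, for white Gaussian noise and bounded input, the mean of the right-hand side of~\eqref{eq:old} grows linearly in $K$. Other choices of the second run give more information.

\begin{cor}[Incremental global robustness]\label{cor:global}
For every $K$,
\begin{align}
\|\Delta\wt(K)\|^2&\le\|\Delta\wt(0)\|^2+\frac1\beta\sum_{k<K}(\Delta n(k))^2, \label{eq:lip}\\
\|\wt(K)\|^2&\le\|\wt(0)\|^2+\frac1\beta\sum_{k<K}\psi(n(k))^2. \label{eq:excess}
\end{align}
If the noise is i.i.d., symmetric, and integrable, then
\begin{align}
\|\E\wt(K)\|\le\|\wt(0)\|. \label{eq:mean}
\end{align}
\end{cor}

\begin{proof}
Summing~\eqref{eq:local} gives~\eqref{eq:lip}. The run with $\wt'(0)=\mathbf{0}$ and $n'(k)=\clip(n(k))$ stays at zero, which gives~\eqref{eq:excess}. For~\eqref{eq:mean}, take $\wt'(0)=\mathbf{0}$ and $n'(k)=n(k)$. Since $F_k(-\vb,-n)=-F_k(\vb,n)$, the vector $\wt'(K)$ is an odd function of the noise sequence, so its mean is zero. By~\eqref{eq:lip}, $\|\wt(K)-\wt'(K)\|\le\|\wt(0)\|$ on every sample path.
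\end{proof}

Inequality~\eqref{eq:excess} is in the spirit of the relative loss bounds of~\cite{Crammer}. It recovers the classical fact that the error cannot increase while $|n(k)|\le\gb$~\cite{Goodwin,Gollamudi}. The main theorem settles what happens when the noise can be larger.

\begin{thm}[Characterization of uniform robustness]\label{thm:main}
Let $P\ge2$, $N\ge1$, $\gb>0$, and $\delta>0$, and let the noise be i.i.d. The following statements are equivalent.
\begin{itemize}
\item[(a)] For each input, the run with $\wt(0)=\mathbf{0}$ satisfies $\sup_K\E\|\wt(K)\|^2<\infty$.
\item[(b)] The DS-VNLMS algorithm is uniformly robust.
\item[(c)] Either $|n|\le\gb$ almost surely, or $n$ is symmetric with finite variance.
\end{itemize}
The implication (c)$\Rightarrow$(b) holds for arbitrary regressors in $\R^L$, and hence also for the linear set-membership NLMS algorithm.
\end{thm}

Clearly (b) implies (a). If $|n|\le\gb$ almost surely, then~\eqref{eq:excess} gives (b) with $D=0$. Subsection~\ref{sub:gauss} gives a sharp constant for Gaussian noise. Subsection~\ref{sub:general} completes the proof of (c)$\Rightarrow$(b), and Subsection~\ref{sub:necessity} proves (a)$\Rightarrow$(c).

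\subsection{Boundedness of $\{\E\|\wt(k)\|^2\}$ with Gaussian and related noises}\label{sub:gauss}

The law of $n$ satisfies a Poincar\'e inequality with constant $\rho$ if $\Var f(n)\le\rho\,\E f'(n)^2$ for all smooth Lipschitz $f$. One can take $\rho=\sigma_n^2$ for Gaussian noise, $\rho=2\sigma_n^2$ for Laplace noise, and $\rho=12\sigma_n^2/\pi^2$ for uniform noise.

We use two standard facts~\cite{Ledoux,Boucheron}. Let $f$ be an $\ell$-Lipschitz function, in the Euclidean norm, of finitely many independent copies of $n$. Under the Poincar\'e inequality, $\Var f\le\rho\ell^2$. For Gaussian $n$, we also have $\Pb[f>\E f+t\ell\sigma_n]\le\exp(-t^2/2)$ for $t\ge0$.

\begin{thm}[Uniform robustness with an explicit constant]\label{thm:gauss}
Let the noise be i.i.d.\ and symmetric, with Poincar\'e constant $\rho$. For every input, threshold, and $K$,
\begin{align}
\Cov\wt(K)\preceq\frac{\rho}{\beta}\Ib,\qquad
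\E\|\wt(K)\|^2\le\|\wt(0)\|^2+\frac{L\rho}{\beta}\le\|\wt(0)\|^2+\frac{L\rho}{2\delta}. \label{eq:gauss}
\end{align}
For Gaussian noise and $t\ge0$, moreover,
\begin{align}
\Pb\bigg[\|\wt(K)\|>\sqrt{\|\wt(0)\|^2+\frac{L\sigma_n^2}{\beta}}+\frac{t\sigma_n}{\sqrt\beta}\bigg]\le\exp(-t^2/2), \label{eq:tail}
\end{align}
and $\limsup_{K}\|\wt(K)\|^2/\ln K\le2\sigma_n^2/\beta$ almost surely.
\end{thm}

\begin{proof}
By~\eqref{eq:lip}, $\wt(K)$ is a $\beta^{-1/2}$-Lipschitz function of $(n(0),\ldots,n(K-1))$. Thus $\Var(\vb^T\wt(K))\le\rho/\beta$ for each unit vector $\vb$, which is the covariance bound. The rest of~\eqref{eq:gauss} follows from~\eqref{eq:mean} and
\begin{align}
\E\|\wt(K)\|^2=\|\E\wt(K)\|^2+\tr\Cov\wt(K). \label{eq:biasvar}
\end{align}
Gaussian concentration for $\|\wt(K)\|$ gives~\eqref{eq:tail}. For the last claim, take $t^2=(2+\varepsilon)\ln K$, apply the Borel--Cantelli lemma, and let $\varepsilon\downarrow0$.
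\end{proof}

\subsection{Boundedness of $\{\E\|\wt(k)\|^2\}$ with arbitrary symmetric noise}\label{sub:general}

Discrete and heavy-tailed noises need not satisfy a Poincar\'e inequality, so the Lipschitz bound~\eqref{eq:lip} is no longer enough. Instead, we measure the influence of each noise sample on the final error by a seminorm, and we show that these influences are square summable.

Fix $0<p\le1/2$. For a seminorm $S$ on $\R^L$ and a vector $\ub$ with $\|\ub\|\le1$, define the seminorm
\begin{align}
(T_{\ub}S)(\vb)=\max_{p\le q\le1}\Big\{(1-q)S(\vb)+qS(\vb-\ub\ub^T\vb)\Big\}. \label{eq:T}
\end{align}
It describes a step that is taken with an unknown probability of at least $p$.

\begin{lem}[Square summability of the influences]\label{lem:sum}
Let $S_0=\|\cdot\|$ and $S_{t+1}=T_{\ub_t}S_t$, where the $\ub_t$ are arbitrary vectors with $\|\ub_t\|\le1$. Then
\begin{align}
\sum_t S_t(\ub_t)^2\le(300/p)^{2L-1}.
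\end{align}
\end{lem}

\begin{proof}
Let $\theta=p/300\le1/600$. Define
\begin{align}
\Phi(S)=\max\sum_{j=1}^L\theta^{2(j-1)}S(\bb_j)^2,
\end{align}
where the maximum is over the ordered orthonormal bases of $\R^L$. We show that $S'=T_{\ub}S$ satisfies
\begin{align}
S(\ub)^2\le\frac{20}{p}\,\theta^{-2(L-1)}\big(\Phi(S)-\Phi(S')\big). \label{eq:drop}
\end{align}
The lemma follows by summation, because $\Phi\ge0$, $\Phi(S_0)\le2$, and $40/p\le1/\theta$. To prove~\eqref{eq:drop}, we turn an optimal basis for $S'$ into a random basis for $S$.

\emph{Step 1: a random perturbation.} Let $\bb_1,\ldots,\bb_L$ attain $\Phi(S')$, and put
\[
a_j=S'(\bb_j),\qquad u_j=\ub^T\bb_j,\qquad z_j=|u_j|a_j .
\]
Since the weights decrease strictly, optimality implies $a_1\ge\cdots\ge a_L$. Let $q_j$ attain the maximum in~\eqref{eq:T} at $\bb_j$. Take independent Bernoulli variables $\xi_j$ with means $q_j$, and set $\fb_j=\bb_j-\xi_ju_j\ub$. The choices $q=p$ and $q=1$ in~\eqref{eq:T} show that $S(\bb_j)\le2a_j$ and $S(\bb_j-u_j\ub)\le a_j$. Hence
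\begin{align}
\E S(\fb_j)=a_j,\qquad S(\fb_j)\le2a_j. \label{eq:f}
\end{align}
The Gram matrix of the $\fb_j$ is $\Ib-\mathbf{H}$, where $H_{ij}=u_iu_j(\xi_i+\xi_j-\xi_i\xi_j\|\ub\|^2)$. In particular,
\begin{align}
|H_{ij}|\le2|u_iu_j|,\qquad \|\fb_j\|^2\le1-\xi_ju_j^2. \label{eq:H}
\end{align}

\emph{Step 2: orthogonalization.} Let $r$ be the first index with $\sum_{i\le r}u_i^2>1/4$, or $r=L$ if there is none. Fix $j\le r$. Then $\sum_{i<j}u_i^2\le1/4$, so the block $(H_{il})_{i,l<j}$ has operator norm at most $1/2$. The orthogonal projection of $\fb_j$ onto the span of its predecessors is $\sum_{i<j}t_i\fb_i$, where
\[
t_i-\sum_{l<j}H_{il}t_l=-H_{ij},\qquad i<j.
\]
The vector on the right has norm at most $|u_j|$, so $(\sum_it_i^2)^{1/2}\le2|u_j|$. Substituting this into the same equations gives $|t_i|\le4|u_iu_j|$. By~\eqref{eq:f}, the residual $\gv_j=\fb_j-\sum_{i<j}t_i\fb_i$ satisfies
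\[
S(\gv_j)\ge S(\fb_j)-8|u_j|\sum_{i<j}z_i .
\]
Using $X^2\ge2XY-Y^2$ with $X=S(\gv_j)$ and $Y=S(\fb_j)\le2a_j$, we obtain
\[
S(\gv_j)^2\ge S(\fb_j)^2-32z_j\sum_{i<j}z_i .
\]
The vectors $\gv_1,\ldots,\gv_r$ are orthogonal. Thus there is an orthonormal basis $\{\bb_j'\}$ with $\gv_j=\|\gv_j\|\bb_j'$ for $j\le r$, even if a residual is zero. Since $\|\gv_j\|\le\|\fb_j\|$, \eqref{eq:H} gives $(1+\xi_ju_j^2)\|\gv_j\|^2\le1$. Therefore
\begin{align}
S(\bb_j')^2\ge(1+\xi_ju_j^2)S(\gv_j)^2\ge(1+\xi_ju_j^2)S(\fb_j)^2-64z_j\sum_{i<j}z_i. \label{eq:newbasis}
\end{align}

\emph{Step 3: averaging.} We have $\E[(1+\xi_ju_j^2)^{-1}]\le1-pu_j^2/2$. By the Cauchy--Schwarz inequality and~\eqref{eq:f},
\begin{align}
\E\big[(1+\xi_ju_j^2)S(\fb_j)^2\big]\ge\frac{a_j^2}{1-pu_j^2/2}\ge a_j^2+\frac p2z_j^2. \label{eq:gain}
\end{align}
Set $Z=\sum_{j\le r}\theta^{2(j-1)}z_j^2$ and $R=\sum_{j>r}\theta^{2(j-1)}a_j^2$. Applying the Cauchy--Schwarz inequality for each value of $j-i$, we get
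\begin{align}
\sum_{i<j\le r}\theta^{2(j-1)}z_iz_j=\sum_{i<j\le r}\theta^{j-i}(\theta^{i-1}z_i)(\theta^{j-1}z_j)\le\frac{\theta}{1-\theta}Z. \label{eq:cross}
\end{align}
If $r=L$, then $R=0$. Otherwise, the definition of $r$ and the ordering of the $a_j$ give $Z\ge\theta^{2(r-1)}a_r^2/4$ and $R\le\theta^{2r}a_r^2/(1-\theta^2)$. In both cases $R\le\theta Z$. Combining~\eqref{eq:newbasis}--\eqref{eq:cross},
\begin{align}
\Phi(S)\ge\E\sum_{j\le r}\theta^{2(j-1)}S(\bb_j')^2\ge\Phi(S')-R+\frac p2Z-65\theta Z\ge\Phi(S')+\frac p4Z. \label{eq:PhiZ}
\end{align}
Finally, $S(\ub)\le\sum_j|u_j|S(\bb_j)\le2\sum_jz_j$ and $z_j\le a_j$, so
\[
S(\ub)^2\le\frac{4\theta^{-2(L-1)}}{1-\theta^2}(Z+R)\le5\theta^{-2(L-1)}Z .
\]
Together with~\eqref{eq:PhiZ}, this proves~\eqref{eq:drop}.
\end{proof}

We now insert the lemma into the martingale decomposition of the variance. This decomposition is standard for contracting Markov chains (see, e.g.,~\cite{Joulin}), and the lemma takes the place of the contraction.

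\begin{thm}[Uniform robustness for symmetric noise]\label{thm:general}
Let the noise be i.i.d.\ and symmetric, with $\sigma_n^2<\infty$ and $p=\Pb[n>\gb]>0$. For every input and every $K$,
\begin{align}
\E\|\wt(K)\|^2\le\|\wt(0)\|^2+\Big(\frac{300}{p}\Big)^{2L-1}\frac{\sigma_n^2}{\alpha_{\min}}.
\end{align}
\end{thm}

\begin{proof}
Symmetry gives $p\le1/2$ and
\begin{align}
\Pb[|s+n|>\gb]\ge p\qquad\text{for all }s\in\R. \label{eq:active}
\end{align}
Fix $K$, and let $\ub(k)=\x(k)/\sqrt{\alpha(k)}$. Define, backward in time,
\begin{align*}
G_K(\vb)&=\vb, & G_k(\vb)&=\E\,G_{k+1}(F_k(\vb,n)),\\
S^{(K)}&=\|\cdot\|, & S^{(k)}&=T_{\ub(k)}S^{(k+1)}.
\end{align*}
We claim that
\begin{align}
\|G_k(\vb)-G_k(\vb')\|\le S^{(k)}(\vb-\vb'). \label{eq:G}
\end{align}
This holds for $k=K$. Assume it for $k+1$, and write $\ub=\ub(k)$, $\db=\vb-\vb'$, $t=\x^T(k)\vb$, and $t'=\x^T(k)\vb'$. Then
\[
F_k(\vb,n)-F_k(\vb',n)=(1-\lambda)\db+\lambda(\db-\ub\ub^T\db),\qquad
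\lambda=\frac{\psi(t+n)-\psi(t'+n)}{t-t'}\in[0,1],
\]
where we now take $\lambda=1$ if $t=t'$. If $t\ne t'$, then $\E\lambda$ is the average of $\Pb[|s+n|>\gb]$ over $s$ between $t'$ and $t$. Thus $q=\E\lambda\in[p,1]$ by~\eqref{eq:active}. The induction hypothesis and the convexity of $S^{(k+1)}$ give
\[
\|G_k(\vb)-G_k(\vb')\|\le(1-q)S^{(k+1)}(\db)+qS^{(k+1)}(\db-\ub\ub^T\db)\le S^{(k)}(\db),
\]
which proves~\eqref{eq:G}.

The sequence $G_k(\wt(k))$ is a square-integrable martingale from $\E\wt(K)$ to $\wt(K)$. Let $n'$ be an independent copy of $n$. Given the past, with $\wt(k)=\vb$, the next increment has second moment
\[
\tfrac12\E\big\|G_{k+1}(F_k(\vb,n))-G_{k+1}(F_k(\vb,n'))\big\|^2\le\frac{\sigma_n^2}{\alpha(k)}S^{(k+1)}(\ub(k))^2 .
\]
Here we used~\eqref{eq:G} and the fact that $F_k(\vb,n)-F_k(\vb,n')$ is $\ub(k)$ times a scalar of magnitude at most $|n-n'|/\sqrt{\alpha(k)}$. The increments are orthogonal, so Lemma~\ref{lem:sum}, applied to $\ub_t=\ub(K-1-t)$, yields
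\[
\tr\Cov\wt(K)\le(300/p)^{2L-1}\sigma_n^2/\alpha_{\min}.
\]
Now apply~\eqref{eq:mean} and~\eqref{eq:biasvar}.
\end{proof}

Since $\alpha_{\min}\ge\delta$, this completes the proof of (c)$\Rightarrow$(b). The Volterra structure of $\x(k)$ has not been used so far.

\subsection{Unboundedness of $\{\E\|\wt(k)\|^2\}$ with all other noises}\label{sub:necessity}

Throughout this subsection, $P\ge2$, $N\ge1$, $\wt(0)=\mathbf{0}$, and statement (a) of Theorem~\ref{thm:main} is assumed. We show that any asymmetry of the noise could be accumulated in the kernel of $x(k)x(k-1)$. All the regressors used below come from a scalar input, as the Volterra model requires.

\begin{lem}[A common bound]\label{lem:B}
The noise has finite variance, and there is $B<\infty$ such that $\rms{\wt(K)}\le B$ for all inputs and all $K$.
\end{lem}

\begin{proof}
For $x(0)=1$, the norm of $\wt(1)$ is a positive multiple of $|\psi(n(0))|$. Since $|n|\le|\psi(n)|+\gb$, (a) implies $\E n^2<\infty$.

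Suppose that no $B$ exists. We build an input in stages. At stage $j$, append $N$ zeros to the samples chosen so far, and let $R_j<\infty$ be the rms norm of the resulting error. Then append a finite sequence that, starting from zero error, produces an rms error larger than $R_j+j$. By~\eqref{eq:lip} with $\Delta n=0$, and because the noise is i.i.d., the actual rms error at the end of the stage exceeds $j$. This input contradicts (a).
\end{proof}

Let $\yb(k)\in\R^P$ consist of the entries of $\wt(k)$ for the monomials $x(k),\ldots,x^P(k)$, and let $c(k)$ be the entry for $x(k)x(k-1)$. Put $\ph(a)=[a~a^2~\cdots~a^P]^T$.

A \emph{pulse of height $a$} is the sample $a$ followed by $N$ zeros, applied when the previous $N$ samples are zero. At its first instant, the regressor equals $\ph(a)$ in the coordinates of $\yb$ and vanishes elsewhere. At its other instants, $x(k)=0$. Hence a pulse leaves $c$ unchanged and acts on $\yb$ by
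\begin{align}
\yb\mapsto\yb-\frac{\ph(a)}{\|\ph(a)\|^2+\delta}\,\psi\big(\ph^T(a)\yb+n\big), \label{eq:pulse}
\end{align}
with a fresh noise sample. For fixed $n$, this map is nonexpansive by~\eqref{eq:local}.

\begin{lem}[Resetting]\label{lem:reset}
For every $\varepsilon>0$, there is a finite train of pulses that takes every random $\yb$ with $\rms{\yb}\le B$ to a vector of rms norm at most $\varepsilon$.
\end{lem}

\begin{proof}
For $A\ge1$, consider a cycle of $P$ pulses with heights $A,2A,\ldots,PA$. Let $\yb_0,\ldots,\yb_P$ be the successive states. Put $\ph_i=\ph(iA)$, $\alpha_i=\|\ph_i\|^2+\delta$, and $t_i=\ph_i^T\yb_{i-1}$. Write $\psi(t_i+n_i)=t_i+\zeta_i$, so that $|\zeta_i|\le|n_i|+\gb$. Expanding~\eqref{eq:pulse} and using $\|\ph_i\|^2\le\alpha_i$, we get
\begin{align}
\|\yb_i\|^2\le\|\yb_{i-1}\|^2+\frac{\zeta_i^2-t_i^2}{\alpha_i}. \label{eq:reset1}
\end{align}
Below, $C_1,C_2\ge1$ depend only on $P$ and $\delta$. We have $A^{2P}\le\alpha_i\le C_1A^{2P}$ and
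\[
\ph_i^T\yb_0=t_i+\sum_{l<i}\frac{\ph_i^T\ph_l}{\alpha_l}(t_l+\zeta_l),\qquad \frac{|\ph_i^T\ph_l|}{\alpha_l}\le C_1 .
\]
The matrix with rows $\ph_i^T$ is the invertible matrix $(i^j)_{i,j=1}^P$ times ${\rm diag}(A,\ldots,A^P)$. Its least singular value is thus at least a positive constant times $A$. Consequently,
\begin{align}
A^2\|\yb_0\|^2\le C_2\sum_i(t_i^2+\zeta_i^2). \label{eq:reset2}
\end{align}
Summing~\eqref{eq:reset1} and using~\eqref{eq:reset2} gives
\[
\|\yb_P\|^2\le\Big(1-\frac{A^{2-2P}}{C_1C_2}\Big)\|\yb_0\|^2+2A^{-2P}\sum_i\zeta_i^2 .
\]
After $M$ cycles, the mean-square norm is therefore at most
\[
\Big(1-\frac{A^{2-2P}}{C_1C_2}\Big)^MB^2+\frac{2C_1C_2P\,\E(|n|+\gb)^2}{A^2}.
\]
Choose first $A$ and then $M$ large enough.
\end{proof}

Define the $1$-Lipschitz function $h(t)=\E\psi(t+n)$.

\begin{lem}[Absence of bias]\label{lem:probe}
Let $\yb_*$ be obtained from $\yb=\mathbf{0}$ by pulses of heights $a_1,\ldots,a_m$. Then $\E h(\ph^T(a)\yb_*)=0$ for every $a>0$.
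\end{lem}

\begin{proof}
Suppose that $\kappa=\E h(\ph^T(a)\yb_*)\ne0$. For $\varepsilon,\eta\in(0,1]$, form a word from three consecutive parts: the train of Lemma~\ref{lem:reset}; the pulses $a_1,\ldots,a_m$; and the samples $\eta,a$ followed by $N$ zeros. Repeat this word forever. Lemma~\ref{lem:B} applies to the resulting input.

In each word, $x(k)x(k-1)$ is nonzero only at the instant $k$ of the sample $a$ in the third part. Thus $c$ changes only then, and
\begin{align}
\E c(k+1)-\E c(k)=-\frac{a\eta}{\alpha(k)}\,\E h(\et(k)), \label{eq:ratchet}
\end{align}
where $\alpha(k)$ is the same in all words.

We estimate $\et(k)$ in three steps. The constants $C$ below do not depend on $\varepsilon$, $\eta$, or the position of the word. First, realize $\yb_*$ with the noise samples of the second part of the current word. Lemma~\ref{lem:reset} and nonexpansiveness give $\rms{\yb(k-1)-\yb_*}\le\varepsilon$. Second, the step at time $k-1$ is~\eqref{eq:pulse} with height $\eta$, so
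\[
\rms{\yb(k)-\yb(k-1)}\le\frac{\|\ph(\eta)\|}{\delta}\big(\|\ph(\eta)\|B+\rms{n}\big)\le C\eta .
\]
Third, every nonzero entry of $\x(k)$ outside the coordinates of $\yb$ contains a factor $\eta$. Since $\rms{\wt(k)}\le B$, this gives $\rms{\et(k)-\ph^T(a)\yb(k)}\le C\eta$.

It follows that $|\E h(\et(k))-\kappa|\le C(\varepsilon+\eta)$. Fix $\varepsilon$ and $\eta$ so that this bound is at most $|\kappa|/2$. By~\eqref{eq:ratchet}, every word moves $\E c$ in the same direction by at least a fixed positive amount. This contradicts $|\E c(k)|\le B$.
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(c) in Theorem~\ref{thm:main}]
The variance is finite by Lemma~\ref{lem:B}. Assume $\Pb[|n|>\gb]>0$. We must show that $n$ is symmetric.

Apply Lemma~\ref{lem:probe} with $a_1=\cdots=a_m=\varepsilon$ and $a=b/\varepsilon$, where $b>0$. By~\eqref{eq:pulse},
\[
\ph^T(a)\yb_*=-\frac{b+b^2+\cdots+b^P}{\|\ph(\varepsilon)\|^2+\delta}\sum_{i=1}^m\psi(t_i+n_i),\qquad \rms{t_i}\le\|\ph(\varepsilon)\|B,
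\]
where the $n_i$ are independent copies of $n$. Let $\varepsilon\to0$. Since $(b+\cdots+b^P)/\delta$ takes every positive value, we obtain
\begin{align}
\E h\Big(-s\sum_{i=1}^m\psi(n_i)\Big)=0\qquad\text{for all }s>0\text{ and }m\ge1. \label{eq:sums}
\end{align}
Letting $s\to0$ shows that $\E\psi(n)=h(0)=0$. Also, $\tau^2=\E\psi(n)^2$ is finite and positive. Take $s=v/(\tau\sqrt m)$ in~\eqref{eq:sums}, with $v>0$, and let $m\to\infty$. The random variables under the expectation have second moments at most $v^2$, so they are uniformly integrable. The central limit theorem gives $\E h(vg)=0$ for a standard Gaussian $g$. Equivalently,
\[
\int_0^\infty\big(h(t)+h(-t)\big)\exp\Big(-\frac{t^2}{2v^2}\Big)dt=0\qquad\text{for all }v>0 .
\]
With $t=\sqrt\xi$, this says that the bounded continuous function $(h(\sqrt\xi)+h(-\sqrt\xi))/\sqrt\xi$ on $(0,\infty)$ has zero Laplace transform. It therefore vanishes, and $h$ is odd.

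For almost every $t$, we have $h'(t)=1-Q(t)$, where $Q(t)=\Pb[|t+n|\le\gb]$. Thus the integrable function $Q$ is even almost everywhere, and its Fourier transform
\[
\int_{\R}\exp({\rm i}\omega t)Q(t)\,dt=\frac{2\sin(\gb\omega)}{\omega}\,\E\exp(-{\rm i}\omega n)
\]
is real. Because $\gb>0$, the first factor vanishes only on a discrete set. By continuity, the characteristic function of $n$ is real everywhere, so $n$ is symmetric.
\end{proof}

The need for symmetry is caused by data selection. For $\gb=0$, which is the ordinary VNLMS algorithm with unit step size, $\wt(K)$ is affine in the noise. By~\eqref{eq:lip}, its linear part has norm at most $\beta^{-1/2}$. Hence~\eqref{eq:gauss} holds with $\rho=\sigma_n^2$ for every zero-mean white noise, symmetric or not.

\section{Examples}\label{sec:examples}

The results above concern unbounded time horizons, so we illustrate them with exact calculations rather than simulations. Both examples hold for all $P\ge1$ and $N\ge0$.

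\begin{prop}[Sharpness for Gaussian noise]\label{prop:sharp}
Let the noise be i.i.d., zero-mean, and Gaussian.
\begin{itemize}
\item[(i)] For every $\gb>0$, the supremum of $\tr\Cov\wt(K)$ over inputs, initial errors, and $K$ equals $L\sigma_n^2/(2\delta)$.
\item[(ii)] For $\wt(0)=\mathbf{0}$, the supremum of $\E\|\wt(K)\|^2$ over inputs and $K$ tends to $L\sigma_n^2/(2\delta)$ as $\gb\to0$.
\end{itemize}
\end{prop}

\begin{proof}
Theorem~\ref{thm:gauss} gives the upper bounds. Fix $\varepsilon>0$. Distinct monomials are linearly independent on every cube, so there are $L$ arbitrarily small input windows whose regressors span $\R^L$. Concatenate and repeat them to obtain an input with $\|\x(k)\|^2\le\varepsilon$.

Let $\Ab_k=\Ib-\x(k)\x^T(k)/\alpha(k)$ and $\Pib_K=\Ab_{K-1}\cdots\Ab_0$. Each $\Ab_k$ is invertible and strictly shortens every vector that is not orthogonal to $\x(k)$. The product over a period therefore has norm less than one, and $\Pib_K\to\mathbf{0}$.

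Let $\zb(0)=\mathbf{0}$ and $\zb(k+1)=\Ab_k\zb(k)-\x(k)n(k)/\alpha(k)$. The covariance of $\zb(k)$ obeys
\[
\Sig_{k+1}=\Ab_k\Sig_k\Ab_k+\frac{\sigma_n^2}{\|\x(k)\|^2+2\delta}(\Ib-\Ab_k^2).
\]
By induction,
\begin{align}
\Sig_K\succeq\frac{\sigma_n^2}{2\delta+\varepsilon}\big(\Ib-\Pib_K\Pib_K^T\big). \label{eq:Sigma}
\end{align}
Since $\psi(e)=e-\clip(e)$, we also have
\begin{align}
\wt(K)=\Pib_K\wt(0)+\zb(K)+\sum_{k<K}\Ab_{K-1}\cdots\Ab_{k+1}\frac{\x(k)}{\alpha(k)}\clip(e(k)). \label{eq:split}
\end{align}

Fix $K$. For (i), choose $\vb$ so that $\x^T(k)\Pib_k\vb\ne0$ whenever $k<K$ and $\x(k)\ne\mathbf{0}$. This excludes only finitely many hyperplanes. Take $\wt(0)=R\vb$ and let $R\to\infty$. Then $e(k)/R\to\x^T(k)\Pib_k\vb$, so the sum in~\eqref{eq:split} converges boundedly to a deterministic vector. Hence $\Cov\wt(K)\to\Sig_K$.

For (ii), the same sum tends to zero uniformly as $\gb\to0$, so $\E\|\wt(K)\|^2\to\tr\Sig_K$. In both cases, we conclude from~\eqref{eq:Sigma} by letting $K\to\infty$ and then $\varepsilon\to0$.
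\end{proof}

The inputs of Subsection~\ref{sub:necessity} may have large amplitudes. When $\psi(n)$ is biased, a bounded input is enough. The next example adapts the decaying-input mechanism of LMS drift~\cite{Sethares} to the dead zone.

\begin{prop}[Divergence with bounded signals]\label{prop:drift}
Let $x(k)=(k+1)^{-s}$ for $k\ge0$, where $1/2<s<1$. Suppose that the noise is bounded and that $K^{-1}\sum_{k<K}\psi(n(k))\to\kappa\ne0$. Then the first entry of $\wt(K)$ satisfies
\begin{align}
\lim_{K\to\infty}\frac{\widetilde w_1(K)}{K^{1-s}}=-\frac{\kappa}{(1-s)\delta}.
\end{align}
\end{prop}

\begin{proof}
By~\eqref{eq:excess}, $\|\wt(k)\|=O(k^{1/2})$, while $\|\x(k)\|=O(k^{-s})$. Hence $\et(k)\to0$ and $\alpha(k)\to\delta$, and the running averages of $\psi(e(k))/\alpha(k)$ tend to $\kappa/\delta$. The claim follows by summation by parts in
\[
\widetilde w_1(K)=\widetilde w_1(0)-\sum_{k<K}(k+1)^{-s}\frac{\psi(e(k))}{\alpha(k)}.\qedhere
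\]
\end{proof}

For instance, let the noise be i.i.d., equal to $2\gb$ with probability $1/3$ and to $-\gb$ with probability $2/3$. It is bounded, white, and zero-mean, but $\kappa=\gb/3$ almost surely, so the coefficients diverge almost surely. Thus the non-divergence under bounded noise stated in~\cite{Yazdanpanah} cannot be read as boundedness of the coefficients for all inputs. Since $s$ can be arbitrarily close to $1/2$, the example also shows that the exponent in the bound $\|\wt(K)\|=O(K^{1/2})$ is optimal for general bounded noise.

\section{Conclusions}\label{sec:conclusions}

We have characterized the i.i.d.\ noises under which the DS-VNLMS algorithm is mean-square bounded for every input. For a nonlinear filter with memory, they are the noises confined to the dead zone and the symmetric noises of finite variance. For these noises, the accumulated energy in the earlier robustness bound is replaced, in mean square, by a constant. For Gaussian noise, the best constant valid for all inputs and thresholds is $L\sigma_n^2/(2\delta)$, and the squared error grows at most logarithmically on almost every sample path.

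For general symmetric noise, our constant is exponential in $L$, and we do not claim that it is sharp. The mean-square bounds also assume a fixed threshold and an input that is independent of the noise, so they do not cover data-driven thresholds or closed-loop operation.

\end{document}
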